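# The Accuracy–Hysteresis Trade-off in Performative Prediction with Corruptions

Claude

*Autonomous unpublished manuscript*

**Abstract**

Without corruptions, retraining in a weakly performative environment converges to one stable point, whatever happened earlier. We show that robustness to corruptions conflicts with this property, and we quantify the conflict. We study mean estimation in $\mathbb R^d$, where the clean data have covariance at most $\sigma^2I$ and are $\gamma$-sensitive in Wasserstein-1 distance, and a fraction at most $\epsilon$ of the data comes from a fixed arbitrary distribution. Both $\epsilon$ and $\gamma$ are below an absolute constant. The learner is deterministic, observes the corrupted distribution exactly, and has unlimited memory. The *hysteresis* of a convergent learner is the largest distance between two limits that it can reach in one environment after different pasts.

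For every error budget $E\gtrsim\sigma\sqrt\epsilon$, we determine up to constants the sensitivity below which hysteresis can be zero. Above it, the least hysteresis is $\gamma\epsilon\sigma^2/E$, up to a factor $O(\log d)$. Hence the best error without hysteresis is $\Theta(\sigma(\sqrt\kappa+\kappa))$, where $\kappa=\epsilon(1+\gamma\sqrt d)$. Once $\gamma\gg d^{-1/2}$, every convergent learner with the optimal error $O(\sigma\sqrt\epsilon)$ has $\exp(\Omega(\gamma^4d))$ separated limits in some environment. Our estimator also gives gradient descent a unique, globally attracting equilibrium for smooth strongly convex losses, when the sensitivity is small and $\epsilon$ is small compared with the inverse squared condition number.

## 1 INTRODUCTION

A deployed model often changes the data on which its successor is trained. A lender's score changes what applicants report, and the lender then retrains on those reports. Performative prediction [Perdomo et al., 2020] describes this loop. Its basic theorem says that when the reaction is weak, retraining converges to a unique stable point. Uniqueness means that the eventual model is determined by the present environment, so a temporary shock leaves no permanent trace.

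Real data also contain corrupted records. Shan, Zhao and Zhou [2023] added Huber contamination to the model and asked how it interacts with the feedback. They separated the two effects in a recursion for the distance to the stable point, and showed that gradient descent with a robust gradient estimator enters a neighborhood of that point. Their analysis leaves open what happens inside the neighborhood. In particular, it does not say whether robust learning still has a unique equilibrium.

In this paper we answer this question for every convergent learner, in mean estimation with covariance at most $\sigma^2I$. We work at the population level, with the corruption level $\epsilon$ and the Wasserstein-1 sensitivity $\gamma$ below an absolute constant. For an error budget $E$, define

$$\gamma^*(E)=\frac{\min\{E/\sigma,\;E^2/\sigma^2\}}{\epsilon\sqrt d}.\tag{1}$$

For $E\gtrsim\sigma\sqrt\epsilon$ we prove the following.

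- **A threshold.** If $\gamma\ll\gamma^*(E)$, some learner has error at most $E$ and a unique limit in every environment. If $\gamma\gg\gamma^*(E)$, no learner does. At the optimal error $O(\sigma\sqrt\epsilon)$ the threshold has order $d^{-1/2}$, whereas it equals $1$ without corruptions.
- **A trade-off above the threshold.** Some two limits must then be $\Omega(\gamma\epsilon\sigma^2/E)$ apart. We attain this up to a factor $O(\log d)$, and up to a constant at the optimal error.
- **Many equilibria.** Above the threshold and at the optimal error, some environment has $\exp(\Omega(\gamma^4d))$ separated limits. Retraining with any estimator of that accuracy can be made to follow any prescribed dynamics on that many states.

Both directions come from a square-root law. An accurate robust estimator must sometimes respond to a Wasserstein perturbation of size $W$ by moving a distance of order $\sqrt{W\epsilon\sigma^2/E}$. For small $W$ this amplification overcomes even weak feedback. We prove it by a fingerprinting argument. We then build an estimator that nearly attains this modulus, and that becomes Lipschitz at the scale where the lower bound stops.

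Section 2 reviews earlier work and Section 3 gives the model. Section 4 states the results, Section 5 discusses them, and Section 6 concludes. All proofs are in the appendices.

## 2 RELATED WORK

**Performative prediction.** Perdomo et al. [2020] proved uniqueness and linear convergence below the contraction threshold. Beyond that threshold, stable points can be hard to compute [Anagnostides et al., 2026], although stable mixtures can still be learned [Farina and Perdomo, 2026]. The failures we study occur far below it. Our model is that of Shan et al. [2023], who use the robust gradient method of Prasad et al. [2020]. For performative reinforcement learning with corruptions, Pollatos et al. [2025] obtain an approximately stable policy with error proportional to $\sqrt\epsilon$. Wang et al. [2026] prove uniqueness for a Wasserstein-robust objective, which guards against local perturbations and not gross outliers.

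**Learning in the presence of corruptions.** Efficient robust estimation in high dimension began with Diakonikolas et al. [2016] and Lai et al. [2016]. Under bounded covariance the optimal error is $\Theta(\sigma\sqrt\epsilon)$ [Diakonikolas and Kane, 2023]. Hampel [1974] introduced the sensitivity of an estimator to local shifts. Nietert et al. [2024] and Pittas and Pensia [2024] allow outliers together with a Wasserstein perturbation $W$, and obtain error $O(\sigma\sqrt\epsilon+W)$. Such a bound confines equilibria to a ball of radius $O(\sigma\sqrt\epsilon)$ but says nothing at finer scales. Iverson et al. [2026] and Chakraborty et al. [2026] study stability when observations are replaced, and Boudou et al. [2026] study the expansiveness of robustly aggregated gradient steps.

**Borrowed techniques.** Our lower bound uses the correlation identity behind fingerprinting and score attacks [Bun et al., 2014, Cai et al., 2023]. Attias et al. [2024] used such correlations to prove memorization. Our estimator follows the dual view of filtering [Cheng et al., 2019]. Its regularizer combines matrix entropy, as in Dong et al. [2019], with a barrier in the spirit of Batson et al. [2012].

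## 3 PROBLEM FORMULATION

Vector norms are Euclidean, and $c,C$ denote positive absolute constants, which we do not optimize.

**Environment model.** The model set $\mathcal X\subseteq\mathbb R^d$ is closed and convex, and the data lie in a Euclidean space. An environment is a triple $e=(\mathcal D,\mathcal Q,\epsilon')$ with $\epsilon'\le\epsilon$ and $\mathcal Q$ arbitrary. Deploying $x$ produces

$$\mathcal P_x=(1-\epsilon')\mathcal D(x)+\epsilon'\mathcal Q .$$

The environment is *static* if $\mathcal D$ is constant. A point $\bar x$ is *performatively stable* if it minimizes $\mathbb E_{z\sim\mathcal D(\bar x)}\ell(z;\cdot)$ over $\mathcal X$.

**Assumption 1** (Loss). For all $z$, the loss $\ell(z;\cdot)$ is $L$-smooth and $\alpha$-strongly convex. For all $x$, the map $z\mapsto\nabla\ell(z;x)$ is $\beta$-Lipschitz.

**Assumption 2** (Sensitivity). For all $x,x'$, we have $W_1(\mathcal D(x),\mathcal D(x'))\le\gamma\|x-x'\|$.

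**Assumption 3** (Bounded covariance). For all $x$, we have $\mathrm{Cov}_{z\sim\mathcal D(x)}\nabla\ell(z;x)\preceq\sigma^2I$.

If $\rho=\beta\gamma/\alpha<1$, then $\bar x$ exists and is unique [Perdomo et al., 2020].

**Remark 1.** Shan et al. [2023] bound the trace of the covariance and also assume bounded fourth moments. Assumption 3 is weaker. It is the standard setting for dimension-free robust estimation.

**Mean estimation.** Except in Theorem 4, we take $\mathcal X=\mathbb R^d$ and $\ell(z;x)=\frac12\|z-x\|^2$. Then $\rho=\gamma$, and $\bar x$ is the mean of $\mathcal D(\bar x)$. A distribution is *admissible* if it equals $(1-\epsilon')D+\epsilon'Q$ with $\epsilon'\le\epsilon$ and $\mathrm{Cov}(D)\preceq\sigma^2I$. We call the mean of any such $D$ a *clean mean*.

**Algorithmic measure.** In round $t$ the learner deploys $x_t$ and observes the resulting distribution $\mathcal P_t$. A *learner* consists of a point $x_1$ and Borel maps $(\mathcal P_1,\dots,\mathcal P_t)\mapsto x_{t+1}$. It knows $\epsilon,\gamma,\sigma$. In a *run ending in $e$*, finitely many rounds are answered by arbitrary environments that satisfy the assumptions, and all later rounds are answered by $e$.

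**Definition 1.** A learner is *convergent* if $x_t$ converges in every such run. Let $\Lambda(e)$ be the set of limits of runs ending in $e$. The learner's *error* is $\sup_e\sup_{x\in\Lambda(e)}\|x-\bar x(e)\|$, and its *hysteresis* is $\sup_e\operatorname{diam}\Lambda(e)$. We write $H^*(E)$ for the infimum of the hysteresis over convergent learners with error at most $E$.

**Remark 2.** Neither effect forces hysteresis alone. If $\epsilon=0$, ordinary retraining has none. If $\gamma=0$, retraining with any robust estimator has none.

## 4 LOWER BOUND, ALGORITHM AND GUARANTEES

### 4.1 Challenge and Lower Bound

Consider a large cluster and a small cluster on opposite sides of the origin, placed so that their contributions to the ordinary mean cancel. A robust estimator has to move toward the large cluster. Gaussian integration by parts shows that it must then depend on which individual points lie in which cluster. Exchanging $j$ pairs of points has transport cost proportional to $j$, yet it moves the estimate by an amount proportional to $\sqrt j$. An environment can use this gap to make several different estimates confirm themselves.

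**Theorem 1** (Many equilibria). *Let $0<\epsilon\le1/2$ and $0<\gamma<1$. Suppose that a learner, run in any static environment, converges to a point within $E$ of the clean mean. If $\gamma\ge C\gamma^*(E)$, then there is an environment $e$ for which $\Lambda(e)$ contains points $x^1,\dots,x^N$ at pairwise distances at least $c\gamma\epsilon\sigma^2/E$, where $N\ge2$ and*

$$\log N\ge c\Big(\frac{\gamma}{\gamma^*(E)}\Big)^2\Big(\frac{\gamma\epsilon\sigma^2}{E^2}\Big)^2 .$$

*If the learner has the form $x_{t+1}=T(\mathcal P_t)$, then for every map $\phi:[N]\to[N]$ there is an environment in which one step sends a neighborhood of each $x^l$ to $x^{\phi(l)}$.*

### 4.2 Robust Estimator

Rescale so that $\sigma=1$. Fix $\lambda\ge8$ and $0<\nu\le\epsilon$, and put

$$\delta=\nu d/\lambda,\qquad\theta=9\sqrt\epsilon+2\sqrt\delta,\qquad\Gamma=\log(1+2\epsilon/\nu).$$

Let $\varphi$ be a convex function on $(0,\infty)$ with derivative

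$$\varphi'(a)=\lambda-\frac\nu a+\frac{\lambda^2}{\epsilon}a+\frac\lambda\Gamma\log\Big(1+\frac{\lambda a}{\nu}\Big).$$

Write $w_A(z)=\exp(-z^\top Az)$. For a random vector $y$, define

$$J_y(A)=\mathbb E\,w_A(y)+\operatorname{tr}\varphi(A),\qquad A(y)=\arg\min_{A\succ0}J_y(A),\qquad F(y)=\mathbb E[w_{A(y)}(y)\,y].$$

The minimizer exists and is unique, because $J_y$ is strictly convex and tends to infinity at the boundary of the cone and at infinity.

Each term of $\varphi'$ has one role. The constant sets the variance at which filtering starts. The barrier suppresses distant points, which gives a Lipschitz bound. The linear term keeps the estimator close to averaging under mean-square perturbations. The logarithm limits how much the clean points can change the weights of the corrupted ones.

> **Algorithm 1: Estimator $T$**
>
> **Input:** a distribution $P$, and a point $\mu$ within distance $1$ of a clean mean.
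>
> With $Y\sim P$, iterate $\mu\leftarrow\mu+F(Y-\mu)$. Return the limit $T(P)$.

For small $\epsilon$, any standard robust estimator supplies the starting point.

**Lemma 2.** *Suppose $\theta\le1/2$. On admissible distributions, Algorithm 1 converges linearly and its output does not depend on the starting point. Moreover:*

*(a) Every clean mean $m$ of $P$ satisfies $\|T(P)-m\|\le3\sqrt\delta+6\sqrt{\lambda\epsilon}$.*

*(b) If $Y\sim P$ and $Y'\sim P'$ have admissible laws and $Y'-Y=h_1+h_2$, then*

$$\|T(P')-T(P)-\mathbb Eh_2\|\le12\sqrt{\epsilon/\nu}\;\mathbb E\|h_1\|+2\theta\,(\mathbb E\|h_2\|^2)^{1/2}.$$

*(c) If admissible $P,P'$ have the same $Q$ and $\epsilon'$, and their clean parts are at Wasserstein-1 distance $W$, then*

$$\|T(P')-T(P)\|\le C_1\big(W+\sqrt{h_0W}\big),\qquad h_0=\min\{\Gamma,\lambda\}\sqrt{\epsilon/\lambda},$$

*where $C_1$ is an absolute constant.*

### 4.3 Overall Algorithm

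The learner retrains with $T$ and ignores small proposed changes.

> **Algorithm 2: Robust retraining with tolerance $\Delta\ge0$**
>
> For $t=1,2,\dots$, deploy $x_t$ and compute $T(\mathcal P_t)$.
>
> If $\|T(\mathcal P_t)-x_t\|>\Delta$, set $x_{t+1}=T(\mathcal P_t)$. Otherwise set $x_{t+1}=x_t$.

**Theorem 3** (Accuracy–hysteresis trade-off). *Let $0<\epsilon,\gamma\le c$ and $E\ge C\sigma\sqrt\epsilon$.*

*(i) If $\gamma\le c\gamma^*(E)$, then $H^*(E)=0$.*

*(ii) If $\gamma\ge C\gamma^*(E)$, then*

$$c\,\frac{\gamma\epsilon\sigma^2}{E}\;\le\;H^*(E)\;\le\;C\,\frac{\gamma\epsilon\sigma^2}{E}\,\min\Big\{\log(2d),\frac{E^2}{\epsilon\sigma^2}\Big\}.$$

*Algorithm 2 attains both upper bounds, and it converges linearly once the environment stops changing.*

The uniqueness guarantee extends to general losses. Let $g(x)$ be the output of $T$, rescaled by $\sigma$, on the law of $\nabla\ell(z;x)$ with $z\sim\mathcal P_x$.

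**Theorem 4** (General losses). *Suppose Assumptions 1–3 hold, $0<\rho\le1/48$ and $0<\epsilon\le(\alpha/(144L))^2$. Put $\kappa=\epsilon(1+\rho\sqrt d)$. For suitable $\lambda,\nu$, the projected gradient step $x\mapsto\Pi_{\mathcal X}\big(x-\frac{\alpha}{8L^2}g(x)\big)$ is a contraction with factor $(1-\alpha^2/(16L^2))^{1/2}$. Its unique fixed point $x^\circ$ satisfies*

$$\|x^\circ-\bar x\|\le\frac{C\sigma}{\alpha}\Big(\sqrt\kappa+\frac L\alpha\kappa\Big).$$

## 5 DISCUSSIONS

**The price of a unique equilibrium.** Solving $\gamma\asymp\gamma^*(E)$ for $E$ gives a bound that is tight in all four parameters.

**Corollary 5.** *Let $0<\epsilon,\gamma\le c$ and $\kappa=\epsilon(1+\gamma\sqrt d)$. In mean estimation, the infimum of the error over convergent learners with zero hysteresis is $\Theta(\sigma(\sqrt\kappa+\kappa))$.*

For a learner that must forget its past, performativity therefore multiplies the effective corruption level by $1+\gamma\sqrt d$. The recursion of Shan et al. [2023] separates the two effects when one bounds the distance to $\bar x$. Corollary 5 shows that they cannot be separated once uniqueness is also required.

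**Optimal accuracy.** Take $E=C'\sigma\sqrt\epsilon$ for a large constant $C'$. Then $d^{-1/2}\le\gamma^*(E)\le C'^2d^{-1/2}$. Above the threshold, the least hysteresis is $\Theta(\gamma\sigma\sqrt\epsilon)$ and $\log N=\Omega(\gamma^4d)$. For constant $\gamma$, the limit can thus record $\Omega(d)$ bits about an environment that no longer exists.

**Scope.** Theorem 1 is not a lower bound on estimating $\bar x$, since Theorem 3 achieves error $O(\sigma\sqrt\epsilon)$. It does not cover learners that explore forever without converging. Its hard instances satisfy Assumption 3 but need not have dimension-free fourth moments. Randomization and sampling do not avoid it (Remark 3). Our upper bounds are stated only at the population level.

## 6 CONCLUSION

For performative mean estimation with bounded covariance and small $\epsilon,\gamma$, we determined up to constants when a robust learner can have a unique equilibrium. When it cannot, we determined up to a logarithm how strongly its limit must depend on the past. It remains open whether the logarithm is needed, how the trade-off changes for sub-Gaussian data or as $\gamma\to1$, and how many samples are needed to attain it.

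## A Useful Lemmas

In all appendices we rescale so that $\sigma=1$. For a random vector $h$, write $\|h\|_{L^p}=(\mathbb E\|h\|^p)^{1/p}$.

Call $y$ *$\eta$-regular* if, possibly after enlarging the probability space, there are an event $\mathcal G$ and a vector $u$ with

$$\Pr(\mathcal G^c)\le\eta,\qquad\|u\|^2\le\lambda/8,\qquad\mathbb E[(y-u)(y-u)^\top1_{\mathcal G}]\preceq I .$$

Since $\lambda\ge8$, this implies $\mathbb E[yy^\top1_{\mathcal G}]\preceq(\lambda/2)I$. We abbreviate $A=A(y)$, $s=y^\top Ay$, $w=e^{-s}$ and $\bar a=2\epsilon/\lambda$. The optimality condition for $A$ is

$$\Sigma:=\mathbb E[w\,yy^\top]=\varphi'(A).\tag{2}$$

**Lemma 6.** *If $y$ is $2\epsilon$-regular, then*

$$\frac{\nu}{4\lambda}I\preceq A\preceq\bar aI,\qquad\Sigma\preceq4\lambda I,\qquad\operatorname{tr}A\le2\delta+\frac{2\epsilon}\lambda,\qquad\mathbb E(1-w)\le3\epsilon+4\delta .$$

*In particular, every scalar random variable $\tau$ satisfies*

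$$\|\mathbb E[w\tau y]\|^2\le4\lambda\,\mathbb E[w\tau^2].\tag{3}$$

*Proof.* Let $a$ be the top eigenvalue of $A$, with unit eigenvector $v$. On $\mathcal G^c$ we have $wa\langle v,y\rangle^2\le se^{-s}\le1/e$. So (2) gives

$$\lambda a-\nu+\lambda^2a^2/\epsilon\le a\,v^\top\Sigma v\le\lambda a/2+\epsilon .$$

Since $\nu\le\epsilon$, this forces $a\le\bar a$. On $(0,\bar a]$ we have $\varphi'(t)\le4\lambda-\nu/t$. Together with $\Sigma\succeq0$, this gives the lower bound on $A$ and the upper bound on $\Sigma$.

In the same way, $\lambda\operatorname{tr}A-\nu d\le\operatorname{tr}(A\Sigma)=\mathbb E[ws]\le(\lambda/2)\operatorname{tr}A+\epsilon$, which bounds the trace. Next,

$$\mathbb E(1-w)\le2\epsilon+\mathbb E[s1_{\mathcal G}]\le2\epsilon+2\operatorname{tr}A+2\bar a\|u\|^2\le3\epsilon+4\delta .$$

Finally, (3) follows from Cauchy–Schwarz. □

**Lemma 7.** *If $y,y'$ are $\epsilon$-regular and $y'-y=h_1+h_2$, then*

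$$\|F(y')-F(y)-\mathbb Eh_2\|\le6\sqrt{\epsilon/\nu}\,\|h_1\|_{L^1}+\theta\|h_2\|_{L^2}.$$

*Proof.* Every convex combination of $y$ and $y'$ is $2\epsilon$-regular: intersect the events and interpolate the vectors $u$.

The functions $w_A(z)z$ and $w_A(z)zz^\top$ and their derivatives are bounded in $z$, locally uniformly in $A\succ0$. By dominated convergence and the implicit function theorem, $A$ and $F$ are continuously differentiable along any integrable direction $h$, with derivatives linear in $h$. It therefore suffices to show, at a $2\epsilon$-regular point $y$, that

$$\|\dot F\|\le6\sqrt{\epsilon/\nu}\,\|h\|_{L^1}\qquad\text{and}\qquad\|\dot F-\mathbb Eh\|\le\theta\|h\|_{L^2}.$$

Put $\tau_1=2y^\top Ah$, $\tau_2=y^\top\dot Ay$ and $K=\|A^{-1/2}\dot AA^{-1/2}\|_F$. Then

$$\dot F=\mathbb E[wh]-\mathbb E[w(\tau_1+\tau_2)y].$$

Differentiate (2) and take the inner product with $\dot A$. The logarithmic term of $\varphi'$ is increasing, so its contribution is nonnegative. We obtain

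$$\mathbb E[w\tau_2(\tau_1+\tau_2)]+\nu K^2+\frac{\lambda^2}\epsilon\|\dot A\|_F^2\le2\,\mathbb E[w\,y^\top\dot Ah].\tag{4}$$

*First bound.* We have $|\tau_1|\le2\sqrt{s\bar a}\|h\|$, $|\tau_2|\le Ks$ and $|y^\top\dot Ah|\le K\sqrt{s\bar a}\|h\|$. Also $e^{-s}\sqrt s(1+s)\le2/e$. Thus (4) yields

$$\mathbb E[w\tau_2^2]\le\frac4eK\sqrt{\bar a}\,\|h\|_{L^1}-\nu K^2\le\frac{4\bar a}{e^2\nu}\|h\|_{L^1}^2 .$$

By (3), $\|\mathbb E[w\tau_2y]\|\le\frac2e\sqrt{8\epsilon/\nu}\,\|h\|_{L^1}$. Since $\|y\|^2\le4\lambda s/\nu$ and $ws\le1/e$, the same bound holds for $\|\mathbb E[w\tau_1y]\|$. Adding $\|\mathbb E[wh]\|\le\|h\|_{L^1}$ proves the first bound.

*Second bound.* Applying (3) to each coordinate of $h$ gives $\|\mathbb E[wyh^\top]\|_F^2\le4\lambda\|h\|_{L^2}^2$. Young's inequality in (4) then gives

$$\mathbb E[w\tau_2(\tau_1+\tau_2)]\le4(\epsilon/\lambda)\|h\|_{L^2}^2 .$$

Also $\mathbb E[w\tau_1^2]\le(4\bar a/e)\|h\|_{L^2}^2\le3(\epsilon/\lambda)\|h\|_{L^2}^2$. Since $(\tau_1+\tau_2)^2\le2\tau_2(\tau_1+\tau_2)+\tau_1^2$, inequality (3) shows that $\|\mathbb E[w(\tau_1+\tau_2)y]\|\le\sqrt{44\epsilon}\,\|h\|_{L^2}$. Finally, $\|\mathbb E[(1-w)h]\|\le\sqrt{3\epsilon+4\delta}\,\|h\|_{L^2}$ by Lemma 6. The two coefficients sum to at most $\theta$. □

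**Lemma 8.** *Let $y,y'$ be $\epsilon$-regular with the same $\mathcal G$ and $u$, and suppose $y=y'$ on $\mathcal G^c$. With $W=\mathbb E\|y-y'\|$ and $h_0$ as in Lemma 2,*

$$\|F(y')-F(y)\|\le C\big(W+\sqrt{h_0W}\big).$$

*Proof.* Let $A'=A(y')$, $R=A^{1/2}-A'^{1/2}$ and $f=w_{A'}-w_A$. Define

$$\mathcal B=[J_y(A')-J_y(A)]+[J_{y'}(A)-J_{y'}(A')]=\mathbb E[f(y)-f(y')].$$

*Step 1: what $\mathcal B$ controls.* The gradients vanish at the minimizers, so each bracket is a Bregman divergence. Using $a\log(a/b)-a+b\ge(\sqrt a-\sqrt b)^2$, we get

$$\mathcal B\ge\mathbb E\Big(\sqrt{w_A(y)}-\sqrt{w_{A'}(y)}\Big)^2+\langle A-A',\varphi'(A)-\varphi'(A')\rangle.\tag{5}$$

Let $(a_i,v_i)$ and $(a'_k,v'_k)$ be the eigenpairs of $A$ and $A'$. Any scalar functions $f_1,f_2$ satisfy

$$\langle f_1(A)-f_1(A'),f_2(A)-f_2(A')\rangle=\sum_{i,k}\langle v_i,v'_k\rangle^2\big(f_1(a_i)-f_1(a'_k)\big)\big(f_2(a_i)-f_2(a'_k)\big).$$

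For $t\ge\nu/(4\lambda)$ we have $\varphi''(t)\ge\max\{\lambda^2/\epsilon,\ \lambda/(5\Gamma t)\}$. Cauchy–Schwarz gives $(\sqrt a-\sqrt{a'})^2\le(a-a')\int_{a'}^a\frac{dt}{4t}$. Therefore

$$\|A-A'\|_F^2/\bar a\le\mathcal B/(2\lambda),\qquad\|R\|_F^2\le5\Gamma\mathcal B/(4\lambda).\tag{6}$$

*Step 2: pointwise bounds on $f$.* Define the convex function

$$n(z)=\|R(z-u)\|+\bar a^{-1/2}\big(\|(A-A')(z-u)\|+\|(A-A')u\|\big).$$

Fix $z$, and let $s=z^\top Az$ and $s'=z^\top A'z$. By symmetry assume $s\le s'$. Expanding $z=(z-u)+u$ and using $\sqrt{\bar a}\|u\|\le1$ gives

$$s'-s\le(\sqrt s+\sqrt{s'}+2)\,n(z)\le3(1+\sqrt s)\max\{1,s'-s\}\,n(z).$$

Hence $\min\{1,s'-s\}\le3(1+\sqrt s)n(z)$. It follows that

$$(1+\sqrt s)|f(z)|\le3(1+\sqrt s)^2e^{-s}n(z)\le6n(z).$$

Since $\nabla f(z)=-2f(z)Az+2w_{A'}(z)(A-A')z$ and $\|Az\|\le\sqrt{\bar as}$, we also have $\|\nabla f(z)\|\le14\sqrt{\bar a}\,n(z)$.

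*Step 3: an upper bound on $\mathcal B$.* Let $\zeta=\min\{1,\sqrt{\bar a}\|y-y'\|\}$ and $\vartheta=\sqrt{\bar a}\,W$. Then $\zeta$ vanishes on $\mathcal G^c$, $\mathbb E\zeta^2\le\mathbb E\zeta\le\vartheta$, and $\vartheta\|u\|\le W$. Step 2 and the convexity of $n$ give

$$|f(y)-f(y')|\le14\zeta\,(n(y)+n(y')).$$

Regularity gives $\mathbb E[\|M(y-u)\|^21_{\mathcal G}]\le\|M\|_F^2$ for every matrix $M$, and likewise for $y'$. By Cauchy–Schwarz and (6),

$$\mathcal B\le C\sqrt{\mathcal B/\lambda}\,\big(\sqrt{\Gamma\vartheta}+W\big).$$

Both $w_A$ and $w_{A'}$ change by at most $\zeta$ between $y$ and $y'$, so also $\mathcal B\le2\vartheta$. The two bounds together give $\sqrt{\lambda\mathcal B}\le C(W+\sqrt{h_0W})$.

*Step 4: conclusion.* Write

$$F(y')-F(y)=\mathbb E[w_{A'}(y')(y'-y)]+\mathbb E[(w_{A'}(y')-w_{A'}(y))y]+\mathbb E[f(y)y].$$

The first term has norm at most $W$. The second has norm at most $\sqrt\vartheta+\vartheta\|u\|$.

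For the third, note that $\mathbb E[w_{A'}(y)yy^\top]\preceq(\lambda/2+4\lambda)I$. This uses regularity on $\mathcal G$, and Lemma 6 for $y'$ on $\mathcal G^c$. Factor $f=(\sqrt{w_{A'}}-\sqrt{w_A})(\sqrt{w_{A'}}+\sqrt{w_A})$. Then Cauchy–Schwarz and (5) bound the third term by $\sqrt{17\lambda\mathcal B}$. □

## B Proof of Theorem 1

In this appendix, $T(P)$ denotes the given learner's limit when it observes $P$ in every round. For admissible $P$, it lies within $E$ of every clean mean. For a unit vector $v$, the distribution $(1-\epsilon)\delta_0+\epsilon\delta_{v/\sqrt\epsilon}$ has clean means $0$ and $\sqrt\epsilon\,v$. Hence

$$E\ge\sqrt\epsilon/2.\tag{7}$$

**Step 1: parameters.** Let $C_0=12800$, and set

$$M=16E,\quad B=\frac M\epsilon,\quad p=\min\{1,100M^2\},\quad q=\frac pd,\quad k=\Big\lfloor\frac\epsilon q\Big\rfloor,\quad j=\Big\lfloor\frac{\gamma^2}{C_0^2B^2q}\Big\rfloor .$$

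Since $\gamma^*(E)\le B\sqrt q\le2560\gamma^*(E)$, the hypothesis gives $j\ge1$. Thus

$$j\asymp(\gamma/\gamma^*(E))^2,\qquad\sqrt{jq}\asymp\gamma\epsilon/E,\qquad B\sqrt{jq}\le\gamma/C_0.\tag{8}$$

By (7), $p\ge2\epsilon$ and $jq\le\epsilon/C_0^2$. It follows that $j\le k\le d/2$, that $kq\in[\epsilon/2,\epsilon]$, and that $d\ge C_0^2$. Also $M^2\le pd$. This is immediate if $p<1$, and it follows from (8) if $p=1$.

**Step 2: a random distribution.** Let $\pi=k/d$ and $\varsigma^2=1/(81p)$. Draw independently:

- a uniform $k$-subset $S\subset[d]$;
- a vector $b\sim\mathcal N(0,(B^2/d)I)$;
- vectors $g_1,\dots,g_d\sim\mathcal N(0,\varsigma^2I)$, which form the rows of a matrix $G$.

Define

$$z_i=(\pi-1_{i\in S})b+g_i,\qquad P=(1-p)\delta_0+q\sum_{i=1}^d\delta_{z_i}.$$

Let $\Omega=\{\|b\|\le2B,\ \|G\|_{\rm op}\le3\varsigma\sqrt d\}$. Each of its two conditions fails with probability at most $e^{-d/2}$, by Gaussian concentration and the bound $\mathbb E\|G\|_{\rm op}\le2\varsigma\sqrt d$ [Davidson and Szarek, 2001].

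We will use the following covariance bound on $\Omega$. Consider a measure of mass at least $1/2$ consisting of $(1-p)\delta_0$ and of atoms of mass $q$ at $(\pi-t_i)b+g_i$, where $i$ ranges over a subset of $[d]$ and $\sum t_i^2\le j$. Center it at $\pi b$ if $p=1$, and at $0$ otherwise. By Minkowski's inequality, its root second moment in any direction is at most

$$\sqrt q\,\|G\|_{\rm op}+1_{p<1}\sqrt p\,\pi\|b\|+\sqrt{jq}\,\|b\|\le\frac13+\frac15+\frac2{C_0}<\frac1{\sqrt2}.\tag{9}$$

After normalization, its covariance is therefore at most $I$.

In particular, $P$ is admissible on $\Omega$, with the points of $S$ as corruptions. The corresponding clean mean is

$$m_S=c_0b+\frac q{1-kq}\sum_{i\notin S}g_i,\qquad c_0=\frac{kq(1-\pi)}{1-kq}\in[\epsilon/4,\epsilon].$$

On $\Omega$ we have $\|m_S\|\le2M+\frac23\sqrt p\le9M$. Let $\widehat T$ be the projection of $T(P)$ onto the ball of radius $10M$, and set it to $0$ where the limit does not exist. It is a Borel function of $(z_i)$, and it equals $T(P)$ on $\Omega$.

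**Step 3: accuracy forces correlation with the noise.** We have $\mathbb E\langle m_S,b\rangle=c_0B^2\ge MB/4$. Given $S$, the vector $m_S$ is centered Gaussian with $\mathbb E\|m_S\|^2\le6M^2$. Using accuracy on $\Omega$ and Hölder's inequality on $\Omega^c$,

$$\mathbb E\langle\widehat T,b\rangle\ge MB/4-EB-20MB\Pr(\Omega^c)^{1/2}\ge MB/8 .$$

Let $U=\varsigma^{-2}\sum_i(\pi-1_{i\in S})g_i$. Given $S$ and $(z_i)$, the vector $b$ is Gaussian, and the gradient of its log-density is $U-db/B^2$. This gradient has conditional mean zero. Therefore

$$\mathbb E\langle\widehat T,U\rangle=\frac d{B^2}\,\mathbb E\langle\widehat T,b\rangle\ge\frac{\epsilon d}8 .$$

**Step 4: restriction to a cube.** Choose uniformly $j$ disjoint pairs $(i_l,i'_l)$ with $i_l\in S$ and $i'_l\notin S$, and put

$$V=\frac1{2\varsigma^2}\sum_{l=1}^j(g_{i'_l}-g_{i_l}).$$

Averaging over the pairs gives $\mathbb E[V\mid S,b,G]=\frac{jd}{2k(d-k)}U$. Hence $\mathbb E\langle\widehat T,V\rangle\ge j\epsilon d/(16k)\ge jp/16$.

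Since $\mathbb E\|V\|^2\le41jpd$ and $M^2\le pd$, the event $\Omega^c$ contributes at most $100\,jp\,d\,e^{-d/4}\le jp/80$. So $\mathbb E[\langle\widehat T,V\rangle1_\Omega]\ge jp/20$.

Now condition on $b$, on $G$, on the unordered pairs, and on the set $S_0$ of unpaired elements of $S$. What remains random is which member of each pair lies in $S$. This is a uniform sign vector $\omega\in\{\pm1\}^j$, and $V=V_\omega$ is a Rademacher sum. Fix an outcome of the conditioning variables in $\Omega$ for which

$$\mathbb E_\omega\langle T(P_\omega),V_\omega\rangle\ge jp/20.\tag{10}$$

The atoms of $P_\omega$ are affine in $\omega$, so the definition extends to $\omega\in[-1,1]^j$. Treat only the points of $S_0$ as corruptions. Then $P_\omega=(1-\epsilon')D_\omega+\epsilon'Q$, where $Q$ and $\epsilon'=(k-j)q$ do not depend on $\omega$. By (9), $\mathrm{Cov}(D_\omega)\preceq I$. Matching atoms by their indices gives

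$$W_1(D_\omega,D_{\omega'})\le4qB\|\omega-\omega'\|_1.\tag{11}$$

**Step 5: many separated values.** The bound on $\|G\|_{\rm op}$ gives $\mathbb E_\omega\|V_\omega\|^2\le400jpd$. It also shows that $\langle x,V_\omega\rangle$ is centered and sub-Gaussian with variance proxy $400pd\|x\|^2$.

Let $r=\sqrt{jq}/800$. Among the values of $T$ on the vertices of the cube, choose a maximal $r$-separated set $x^l=T(P_{\omega^l})$, $l\in[N]$. Every other value is within $r$ of one of these. By (10) and the sub-Gaussian maximal inequality,

$$\frac{jp}{20}\le r\,\mathbb E_\omega\|V_\omega\|+\mathbb E_\omega\max_l\langle x^l,V_\omega\rangle\le\frac{jp}{40}+200M\sqrt{2pd\log N}.$$

Thus $N\ge2$ and $\log N\ge cj^2q/M^2$. By (8), both $r$ and $N$ satisfy the claimed bounds.

**Step 6: the environment.** Let $\chi$ equal $1$ on $[0,1/4]$, equal $0$ on $[1/2,\infty)$, and be linear in between. Given $\phi:[N]\to[N]$, define

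$$\omega(x)=\sum_{l=1}^N\chi(\|x-x^l\|/r)\,\omega^{\phi(l)},\qquad\mathcal D(x)=D_{\omega(x)} .$$

At most one summand is nonzero at any $x$, so $\|\omega(x)-\omega(x')\|_1\le(4j/r)\|x-x'\|$. By (11) and (8), the sensitivity of $\mathcal D$ is at most $16jqB/r=C_0B\sqrt{jq}\le\gamma$. So $e=(\mathcal D,Q,\epsilon')$ satisfies the assumptions.

Within distance $r/4$ of $x^l$, this environment returns $P_{\omega^{\phi(l)}}$, and $T$ maps that distribution to $x^{\phi(l)}$. This proves the last claim of the theorem.

Finally, take $\phi$ to be the identity and fix $l$. In the static environment $P_{\omega^l}$ the learner converges to $x^l$, so from some round onward it stays within $r/4$ of $x^l$. Switch to $e$ at that round. By induction, none of the learner's observations change. Hence $x^l\in\Lambda(e)$. □

**Remark 3.** Suppose the learner is randomized or sees only samples, and satisfies the hypothesis almost surely. Run the proof with $2E$ in place of $E$, noting that $r$ depends only on the parameters. Define $T(P)$ as the first point, in a fixed enumeration of $\mathbb Q^d$, whose open ball of radius $\min\{E,r/8\}$ contains the limit with positive probability. For each $l$, Step 6 then gives a past after which the limit lies within $r/8$ of $x^l$ with positive probability.

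## C Proof of Lemma 2

**Existence and (a).** Let $Y\sim P$, let $m$ be a clean mean, and let $\mathcal G$ be the event that $Y$ comes from the clean part. If $\|\mu-m\|\le\sqrt{\lambda/8}$, then $Y-\mu$ is $\epsilon$-regular with $u=m-\mu$. By Lemma 7 with $h_1=0$ and constant $h_2$, the map $\mu\mapsto\mu+F(Y-\mu)$ is $\frac12$-Lipschitz on this ball.

At $y=Y-m$ we have $\mathbb E[y1_{\mathcal G}]=0$, so $F(y)=\mathbb E[(w-1)y1_{\mathcal G}]+\mathbb E[wy1_{\mathcal G^c}]$. Using $(1-w)^2\le s$, Lemma 6 and (3),

$$\|F(y)\|\le\sqrt{\operatorname{tr}A}+2\sqrt{\lambda\epsilon}\le\sqrt{2\delta}+3\sqrt{\lambda\epsilon}\le\theta\sqrt\lambda/3\le\tfrac12\sqrt{\lambda/8}.$$

So the map sends the ball into itself. The iteration converges linearly to a fixed point within $2\|F(y)\|$ of $m$, which proves (a).

**Uniqueness and (b).** Suppose $Y-\mu$ and $Y'-\mu'$ are $\epsilon$-regular zeros of $F$, and let $v=\mu'-\mu$. Their difference is $h_1+(h_2-v)$, so Lemma 7 gives

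$$\|\mathbb Eh_2-v\|\le6\sqrt{\epsilon/\nu}\,\|h_1\|_{L^1}+\theta\big(\|h_2-\mathbb Eh_2\|_{L^2}+\|\mathbb Eh_2-v\|\big).$$

Rearranging proves (b). The case $Y'=Y$ shows that $T(P)$ depends neither on the starting point nor on the decomposition of $P$.

**(c).** Couple $Y$ and $Y'$ so that they share the clean event $\mathcal G$, agree on $\mathcal G^c$, and satisfy $\mathbb E\|Y-Y'\|\le W$. Their clean means satisfy $\|m'-m\|\le W$. Put

$$y=Y-T(P),\qquad\tilde y=Y'-T(P)-(m'-m)1_{\mathcal G}.$$

Both are $\epsilon$-regular with event $\mathcal G$ and $u=m-T(P)$. They agree on $\mathcal G^c$, and $\mathbb E\|y-\tilde y\|\le2W$. Since $F(y)=0$, Lemma 8 gives $\|F(\tilde y)\|\le C(W+\sqrt{h_0W})$.

Let $v=T(P')-T(P)$. Apply Lemma 7 to $\tilde y$ and $Y'-T(P')$, with $h_1=0$ and $h_2=(m'-m)1_{\mathcal G}-v$. This gives

$$\|v\|-W\le\|F(\tilde y)\|+\tfrac12(W+\|v\|).$$

Hence $\|v\|\le3W+2\|F(\tilde y)\|$. □

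## D Proof of Theorem 3

The lower bound in (ii) follows from Theorem 1. For the upper bounds, choose

$$\lambda=\frac{E^2}{48^2\epsilon},\qquad\nu=\min\Big\{\epsilon,\frac{\lambda\min\{1,E^2\}}{576\,d}\Big\}.$$

If $E\ge136\sqrt\epsilon$ and $\epsilon\le1/500$, then $\lambda\ge8$ and $\theta\le1/2$. Lemma 2(a) bounds the bias of $T$ by $E/4$. Moreover, $\sqrt{\epsilon/\nu}=\max\{1,1152/\gamma^*(E)\}$. Since $\gamma^*(E)\ge d^{-1/2}$, we get $\Gamma\le C\log(2d)$.

Let $\Phi(x)=T(\mathcal P_x)$ in the final environment. We choose $\Delta\le E/4$ so that

$$\|\Phi(x)-\Phi(x')\|\le\tfrac12\|x-x'\|+\Delta/4.\tag{12}$$

- In case (i), Lemma 2(b) with $h_2=0$ shows that $\Phi$ has Lipschitz constant at most $12\gamma\sqrt{\epsilon/\nu}\le1/2$. Take $\Delta=0$.
- In case (ii), Lemma 2(c) and Young's inequality bound the left side of (12) by $(C_1\gamma+\frac14)\|x-x'\|+C_1^2\gamma h_0$. Take $\Delta=4C_1^2\gamma h_0$. For small $\gamma$, this gives (12) and $\Delta\le4C_1^2\gamma\sqrt{\lambda\epsilon}\le E/4$.

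Suppose the environment has stopped changing. By (12), each move of Algorithm 2 multiplies the residual $\|\Phi(x_t)-x_t\|$ by at most $3/4$. If the algorithm once stays put, it does so forever. So the iterates converge linearly. Since $\Phi$ is continuous, every limit $x$ has residual at most $\Delta$.

The mean of $\mathcal D(x)$ is $\gamma$-Lipschitz in $x$, with fixed point $\bar x$. Hence $\|x-\bar x\|\le(\Delta+E/4)/(1-\gamma)\le E$.

By (12), any two limits satisfy $\|x-x'\|\le2\Delta+\frac12\|x-x'\|+\Delta/4$. So the hysteresis is at most $9\Delta/2$. Substituting $h_0\le C\min\{\log(2d),E^2/\epsilon\}\,\epsilon/E$ finishes the proof. □

## E Proof of Theorem 4

Set $\nu=(48\rho)^2\epsilon$ and $\kappa_0=\sqrt{\epsilon\nu d}=48\epsilon\rho\sqrt d$. Define $\lambda$ by

$$\lambda\epsilon=8\epsilon+\kappa_0+(32L\kappa_0/\alpha)^2 .$$

Then $\delta=\kappa_0^2/(\lambda\epsilon)\le\min\{\kappa_0,(\alpha/(32L))^2\}$, so $\theta\le\alpha/(8L)$. By Lemma 2(a), the bias of $T$ is at most $b_0=C(\sqrt\kappa+L\kappa/\alpha)$.

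Couple $z\sim\mathcal P_x$ and $z'\sim\mathcal P_{x'}$ so that $\mathbb E\|z-z'\|\le\gamma\|x-x'\|$. Put

$$h_1=\nabla\ell(z';x')-\nabla\ell(z;x'),\qquad h_2=\nabla\ell(z;x')-\nabla\ell(z;x).$$

By Assumption 3, the laws of $\nabla\ell(z;x)$ and $\nabla\ell(z';x')$ are admissible. Lemma 2(b) gives

$$\|g(x')-g(x)-\mathbb Eh_2\|\le\Big(\frac{\beta\gamma}{4\rho}+2\theta L\Big)\|x'-x\|\le\frac\alpha2\|x'-x\| .$$

Assumption 1 gives $\langle h_2,x'-x\rangle\ge\alpha\|x'-x\|^2$ and $\|h_2\|\le L\|x'-x\|$. So $g$ is $\frac\alpha2$-strongly monotone and $2L$-Lipschitz. With $\eta=\alpha/(8L^2)$, the projected step has squared Lipschitz constant at most $1-\eta\alpha+4\eta^2L^2=1-\alpha^2/(16L^2)$.

Let $\bar g=\mathbb E_{z\sim\mathcal D(\bar x)}\nabla\ell(z;\bar x)$. Adding the variational inequalities for $x^\circ$ and $\bar x$ gives $\langle g(x^\circ)-\bar g,x^\circ-\bar x\rangle\le0$. Strong monotonicity then yields

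$$\frac\alpha2\|x^\circ-\bar x\|\le\|g(\bar x)-\bar g\|\le b_0 .\qquad\square$$

## F Proof of Corollary 5

Let $E=C'(\sqrt\kappa+\kappa)$ for a large constant $C'$. Then $E\ge C'\sqrt\epsilon$ and $\min\{E,E^2\}\ge C'\kappa$, so $\gamma^*(E)\ge C'\gamma$. By Theorem 3(i), Algorithm 2 has error at most $E$ and zero hysteresis.

Conversely, suppose a convergent learner has error $E$ and zero hysteresis. Theorem 1 forces $\gamma<C\gamma^*(E)$, that is, $\min\{E,E^2\}>\epsilon\gamma\sqrt d/C$. Together with (7), this gives $E\ge c(\sqrt\kappa+\kappa)$. □
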